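# Sharp Thresholds for Model-Independent Kernels in Conditional Mean Embeddings, with Applications to Linear Regression, Bayesian Inverse Problems, and Koopman Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel of a conditional mean embedding is chosen before the underlying model is known. We ask when one reproducing kernel Hilbert space, subject to the usual integrability and injectivity conditions, contains the conditional expectations of all square-integrable observables for every model in a class. Hertel, Klebanov, Schaller and Worthmann gave sufficient conditions in three settings. We find exact thresholds, with lower bounds valid for all such kernels.

For Bayesian inverse problems $X=F(Y)+\varepsilon$ with standard Gaussian noise and $\mathbb E e^{\lambda|F(Y)|^2}<\infty$, a common kernel exists if and only if $\lambda\ge3/2$; the earlier condition required $\lambda$ to exceed the golden ratio. The threshold is $1$ for log-concave $F(Y)$ and $1/(1+2\sqrt2)$ for Gaussian $F(Y)$.

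In the other two settings, the conditioning variable is uniform on a bounded Lipschitz domain in $\mathbb R^d$. Uniformly elliptic diffusions with $C_b^\ell$ coefficients, $\ell\ge1$ an integer, have a common kernel if and only if $d\le2\ell+3$. For linear regression with a known bounded noise density we give an exact Fourier criterion, which Laplace noise satisfies if and only if $d\le3$.

**Mathematics subject classifications.** 46E22, 47B10, 62F15, 62G08, 60J60

## 1. Introduction

Kernel methods treat conditioning as a linear operation. Their basic object is the *conditional expectation operator* (CEO)
$$
(Kg)(x)=\mathbb E[g(Y)\mid X=x].
$$
If $K$ maps one reproducing kernel Hilbert space (RKHS) into another, it can be expressed through covariance operators and estimated from samples as a *conditional mean embedding* (CME; Song et al., 2009; Klebanov et al., 2020).

Hertel et al. (2026) derive this mapping property from the density regularity condition $\eta\in L^2(\nu;\mathcal H)$. Here $\eta$ is the conditional density with respect to a reference measure $\nu$, and $\mathcal H$ is the target RKHS. They verify the condition for:

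- *regression*, when the signal and the noise density have more than $d/2$ derivatives;
- *Bayesian inverse problems*, using Sobolev kernels with a Gaussian weight, where their CME result requires an exponential moment of order $\lambda>(1+\sqrt5)/2$;
- *uniformly elliptic diffusions*, where $C_b^\ell$ coefficients give the target space $H^\ell$, which is an RKHS if $\ell>d/2$.

In each case a single kernel serves a whole class of models. We call such a kernel a *common kernel*. To find out how far these results can be improved, one has to allow every kernel, because the failure of Sobolev kernels says nothing about the others.

Our lower bounds rest on the fact that the CME formula requires $\mathbb E k(X,X)<\infty$. This limits both how fast the functions in the RKHS may grow and at how many frequencies they may oscillate. We make four contributions, summarized in Table 1.

- **Two obstructions valid for all kernels.** One compares pairs of models. The other applies to continuous families of models (Section 3).
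- **An exact criterion for linear regression.** In particular, the smoothness required of the scalar noise density cannot be lowered below $d/2$ (Section 4.1).
- **Exact thresholds for Bayesian inverse problems.** The golden ratio is replaced by $3/2$, $1$ or $1/(1+2\sqrt2)$, depending on the class of priors. All three endpoints are attained. We also find the smallest Gaussian weight that gives density regularity (Section 4.2).
- **An exact threshold for elliptic diffusions.** Two derivatives can be saved, and no kernel saves more. Beyond the threshold, a given kernel fails for a generic Langevin potential, even on a single observable (Section 4.3).

| Model class | Condition of Hertel et al. (2026) | A common kernel exists iff |
|---|---|---|
| Linear regression, bounded noise density $p$ | $p\in H^\ell$, integer $\ell>d/2$ | (4.1) holds |
| Bayesian, arbitrary prior | $\lambda>\frac{1+\sqrt5}2$ and a growth condition | $\lambda\ge\frac32$ |
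| Bayesian, $F(Y)$ log-concave | $\lambda>\frac{1+\sqrt5}2$ and a growth condition | $\lambda\ge1$ |
| Bayesian, $F(Y)$ Gaussian | $\lambda>\frac{1+\sqrt5}2$ | $\lambda\ge\frac1{1+2\sqrt2}$ |
| Elliptic diffusions, $C_b^\ell$ coefficients | $d\le2\ell-1$ | $d\le2\ell+3$ |

*Table 1. Earlier sufficient conditions and the exact thresholds, for the classes defined in Section 4.*

The closest earlier lower bounds are due to Steinwart (2024) and Schölpple and Steinwart (2023). They study which Banach spaces of functions fit inside an RKHS, and the latter find the barrier $d/2$ for Hölder and Sobolev smoothness. Our second obstruction uses the same dimension count, but for nonlinear families of functions. Colbrook et al. (2026) characterize Koopman invariance for a given RKHS and a given Markov kernel, whereas we ask whether any RKHS suits a whole class.

Our Bayesian analysis concerns the second moment $\rho(x)$ of the posterior density with respect to the prior. This quantity also controls importance sampling (Agapiou et al., 2017; González et al., 2026). Block et al. (2022) located the threshold for $\mathbb E\rho(X)<\infty$, which is $\lambda=1/2$ in our normalization, and we borrow their use of priors with widely separated atoms. Our thresholds differ because $\rho$ must be integrated against data from *another* model.

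**Outline.** Section 2 defines common kernels and Section 3 derives the two obstructions. Section 4 states the thresholds, and Section 5 concludes. The proofs for Section 4 are in Appendix A.

## 2. Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. Positive constants $c,C$ may change between occurrences.

A *model* consists of random variables $X,Y$ in standard Borel spaces $\mathcal X,\mathcal Y$, a $\sigma$-finite measure $\nu$ on $\mathcal Y$, and a jointly measurable density $\eta(x,\cdot)$ of $P_{Y|X=x}$ with respect to $\nu$. We always assume
$$
P_Y\le C\nu,\qquad \rho(x):=\int\eta(x,y)^2\,\nu(dy)<\infty\quad\text{for all }x.
$$
Then $Kg(x)=\langle g,\eta(x,\cdot)\rangle_{L^2(\nu)}$. By Jensen's inequality, $K\colon L^2(\nu)\to L^2(P_X)$ is bounded.

### 2.1. Admissible and Common Kernels

The following requirement is Assumption 2.1 of Hertel et al. (2026).

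**Definition 2.1 (Admissible pair).** The pair $(X,k)$ is *admissible* if $k$ is a measurable positive semidefinite kernel with separable RKHS $\mathcal H_k$, if $\mathbb Ek(X,X)<\infty$, and if the canonical map $\iota\colon\mathcal H_k\to L^2(P_X)$ is injective.

In this case $\|\iota\|_{\mathsf{HS}}^2=\mathbb Ek(X,X)$. For $f\in L^2(P_X)$ we write $f\in\mathcal H_k$ when $f$ lies in the range of $\iota$. For a continuous kernel on an open subset of $\mathbb R^d$ and a law $P_X$ of full support, only the moment condition needs checking.

**Definition 2.2 (Common kernel).** A kernel $k$ on $\mathcal X$ is a *common kernel* for a class of models if, for every model in the class, $(X,k)$ is admissible and $Kg\in\mathcal H_k$ for all $g\in L^2(\nu)$.

No norm bound is required to be uniform over the class.

**Remark 2.3 (Relation to the CME representation).** Consider output kernels $k_{\mathcal Y}$ with $(Y,k_{\mathcal Y})$ admissible and $\mathcal H_{k_{\mathcal Y}}\hookrightarrow L^2(\nu)$. A common kernel satisfies $K\mathcal H_{k_{\mathcal Y}}\subseteq\mathcal H_k$ for all of them. This inclusion gives the formula $K=C_{XX}^\dagger C_{XY}$ in terms of uncentred covariance operators (Klebanov et al., 2020, Theorem 5.3).

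Conversely, the inclusion for all such output kernels implies $Kg\in\mathcal H_k$ for every $g\in L^2(\nu)$. Indeed, either $g=0$ $P_Y$-almost everywhere, or $g(y)g(y')$ is such an output kernel.

Finally, $\eta\in L^2(\nu;\mathcal H_k)$ implies that $K\colon L^2(\nu)\to\mathcal H_k$ is Hilbert–Schmidt (Hertel et al., 2026, Theorem 3.3). Our lower bounds therefore concern the representation itself, and they apply a fortiori to the density regularity condition.

### 2.2. Reweighted Sobolev Kernels

Fix an integer $m>d/2$ and a continuous translation-invariant kernel $k_0$ whose RKHS is norm-equivalent to $H^m(\mathbb R^d)$, such as a Matérn kernel. For smooth $\Psi\colon\mathbb R^d\to\mathbb R$ put
$$
k_\Psi(x,x')=e^{\Psi(x)/2}k_0(x,x')e^{\Psi(x')/2}.
$$
Then $\|f\|_{\mathcal H_{k_\Psi}}\asymp\|e^{-\Psi/2}f\|_{H^m}$ and $k_\Psi(x,x)=k_0(0,0)e^{\Psi(x)}$. For $\Psi(x)=\tau|x|^2$ we write $k_\tau$. These are the kernels used by Hertel et al. (2026).

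## 3. Implications of the Existence of a Common Kernel

### 3.1. An Obstruction from Pairs of Models

**Proposition 3.1 (Cross moments).** *Consider a class of models whose laws $P_X$ are mutually absolutely continuous.*

*(a) If $k$ is a common kernel, then each model satisfies $\rho(x)\le Ck(x,x)$ almost everywhere. Consequently,*
$$
\mathbb E\rho(X')<\infty\tag{3.1}
$$
*whenever $\rho$ and $X'$ come from any two models of the class, equal or not.*

*(b) A countable class satisfying (3.1) has a common kernel.*

**Proof.** (a) The operator $T=\iota^{-1}K\colon L^2(\nu)\to\mathcal H_k$ has closed graph, so it is bounded. Outside one null set, $|Kg(x)|\le\|T\|\,k(x,x)^{1/2}$ for all $g$ in a countable dense subset of the unit ball of $L^2(\nu)$. The supremum of the left side over these $g$ is $\rho(x)^{1/2}$. Now (3.1) follows from $\mathbb Ek(X',X')<\infty$.

(b) Number the models and set $c_i=2^{-i}/(1+\max_{j\le i}\mathbb E\rho_i(X_j))$. Then
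$$
\Phi(x)=\big(\sqrt{c_i}\,\eta_i(x,\cdot)\big)_i\in\bigoplus_iL^2(\nu_i)
$$
satisfies $\mathbb E\|\Phi(X_j)\|^2<\infty$ for every $j$. Set $\Phi=0$ on the null set where its norm is infinite.

Let $N$ be the closed subspace of those $v$ for which $\langle v,\Phi(\cdot)\rangle=0$ almost everywhere, and let $\Pi$ be the orthogonal projection onto $N^\perp$. The kernel $\langle\Pi\Phi(x),\Pi\Phi(x')\rangle$ has RKHS $\{\langle v,\Phi(\cdot)\rangle:v\in N^\perp\}$. It is admissible for each model, and its RKHS contains a version of every $K_ig$. ∎

### 3.2. An Obstruction from Continuous Families

In our regression and diffusion models $\rho$ is bounded, so every countable subclass has a common kernel. A lower bound must therefore use uncountably many models.

**Proposition 3.2 (Summability of worst-case Fourier coefficients).** *Let $X$ be uniform on a bounded open set $\mathcal X\subset\mathbb R^d$, and let $(X,k)$ be admissible. Let $\theta\mapsto u_\theta$ be a continuous map from a complete metric space $\Theta$ into $L^2(\mathcal X)$. If $\{\theta:u_\theta\in\mathcal H_k\}$ is not meagre, then there is a nonempty open set $U\subseteq\Theta$ such that*
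$$
\sum_{\xi\in\mathbb Z^d}\ \sup_{\theta\in U}\Big|\int_{\mathcal X}u_\theta(x)\chi(x)e^{-i\xi\cdot x}dx\Big|^2<\infty
\qquad\text{for every }\chi\in L^\infty(\mathcal X).\tag{3.2}
$$

**Proof.** Closed balls of $\mathcal H_k$ are weakly compact, so their images in $L^2(\mathcal X)$ are closed. Hence the sets $\{\theta:\|u_\theta\|_{\mathcal H_k}\le R\}$, $R\in\mathbb N$, are closed. One of them has nonempty interior $U$.

Let $(h_n)$ be an orthonormal basis of $\mathcal H_k$. By Cauchy–Schwarz, and Bessel's inequality on finitely many period cubes covering $\mathcal X$, the sum in (3.2) is at most
$$
R^2\sum_n\sum_\xi\Big|\int_{\mathcal X}h_n\chi e^{-i\xi\cdot x}dx\Big|^2\le C\sum_n\|h_n\|_{L^2(P_X)}^2=C\,\mathbb Ek(X,X).\qquad∎
$$

The supremum in (3.2) is inside the sum, so we may use a different model at each frequency.

## 4. Sharp Thresholds for the Existence of a Common Kernel

In Sections 4.1 and 4.3, $X$ is uniform on a bounded Lipschitz domain $\mathcal X\subset\mathbb R^d$ and $\nu$ is Lebesgue measure. In Section 4.2, $\mathcal X=\mathbb R^d$ and $\nu=P_Y$.

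### 4.1. Linear Regression (Smoothness of the Noise)

Fix a bounded probability density $p$ on $\mathbb R$. Let $\mathfrak R_p$ be the class of models
$$
Y=w\cdot X+\varepsilon,\qquad w\in\mathbb R^d,
$$
where $\varepsilon$ has density $p$ and is independent of $X$. Theorem 4.2 of Hertel et al. (2026) asks for more than $d/2$ derivatives of $p$, although $p$ is a function of one variable. The next result shows that this dependence on $d$ is unavoidable, even for linear signals.

**Theorem 4.1 (Exact criterion for linear regression).** *The class $\mathfrak R_p$ has a common kernel if and only if*
$$
\sum_{j\ge0}2^{jd}a_j<\infty,\qquad a_j:=\max_{n\in\mathbb Z,\ 2^j\le n<2^{j+1}}\int_n^{n+1}|\hat p(\omega)|^2d\omega.\tag{4.1}
$$
*In that case the kernel can be chosen bounded, continuous and translation-invariant.*

**Corollary 4.2 (Critical smoothness).**

*(a) If $p\in H^{d/2}(\mathbb R)$ is bounded, then $\mathfrak R_p$ has a common kernel.*

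*(b) There is a bounded centred density $p$, lying in $H^s(\mathbb R)$ for every $s<d/2$, for which $\mathfrak R_p$ has no common kernel.*

*(c) For Laplace noise, $\mathfrak R_p$ has a common kernel if and only if $d\le3$.*

**Proof.** Both results are proved in Section A.1. ∎

The negative statements carry over to every class of regression functions that contains the linear ones.

### 4.2. Bayesian Inverse Problems (Tails of the Prior)

Let $X=F(Y)+\varepsilon$, where $F\colon\mathcal Y\to\mathbb R^d$ is measurable and $\varepsilon\sim\mathcal N(0,I)$ is independent of $Y$. A fixed positive definite noise covariance $\Gamma$ reduces to this case on multiplying by $\Gamma^{-1/2}$. Let $\mu$ be the law of $F(Y)$. Bayes' formula reads
$$
\eta(x,y)=\frac{L(x,F(y))}{\Xi(x)},\qquad L(x,z)=e^{x\cdot z-|z|^2/2},\qquad\Xi(x)=\int L(x,z)\,\mu(dz).
$$

For $\lambda\ge0$, let $\mathfrak B_\lambda$ be the class of these models with $\int e^{\lambda|z|^2}\mu(dz)<\infty$. Thus $\mathfrak B_0$ contains all of them. Let $\mathfrak B_\lambda^{\rm lc}$ and $\mathfrak B_\lambda^{\rm G}$ be the subclasses in which $\mu$ is log-concave and Gaussian, respectively. Degenerate laws are allowed.

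Theorem 4.5 of Hertel et al. (2026) gives density regularity for $k_\tau$ when $\tau>1/(1+\lambda)$, provided that the derivatives of $\log\Xi$ grow at most polynomially. The optimal weight turns out to be
$$
\tau_*(\lambda)=\begin{cases}1/2,&0\le\lambda\le1/2,\\[2pt]4\lambda/(1+2\lambda)^2,&\lambda\ge1/2.\end{cases}
$$

**Theorem 4.3 (Optimal Gaussian weights).** *Let $\tau>0$.*

*(a) For $\lambda\ge0$, every model in $\mathfrak B_\lambda$ satisfies $\eta\in L^2(P_Y;\mathcal H_{k_\tau})$ if and only if $\tau\ge\tau_*(\lambda)$.*

*(b) For $0\le\lambda<1$, every model in $\mathfrak B^{\rm lc}_\lambda$ satisfies $\eta\in L^2(P_Y;\mathcal H_{k_\tau})$ if and only if $\tau\ge1/3$.*

The growth condition on $\log\Xi$ is absent because it holds for every prior (Lemma A.1). The next theorem shows that no other kernel extends the range of $\lambda$ reached by reweighting.

**Theorem 4.4 (Exact moment thresholds).** *Let $\lambda>0$ and $d\ge1$.*

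*(a) $\mathfrak B_\lambda$ has a common kernel if and only if $\lambda\ge3/2$. One may take $k_{3/8}$.*

*(b) $\mathfrak B^{\rm lc}_\lambda$ has a common kernel if and only if $\lambda\ge1$. One may take $k_{1/3}$.*

*(c) $\mathfrak B^{\rm G}_\lambda$ has a common kernel if and only if $\lambda\ge1/(1+2\sqrt2)$. One may take $k_\Psi$ with*
$$
\Psi(x)=\frac{|x|^2}{3+2\sqrt2}+(1+|x|^2)^{3/4}.
$$

*At and above each threshold, every model satisfies the density regularity condition for the stated kernel. Below it, the class contains two models that have no common kernel.*

**Proof.** Both theorems are proved in Section A.2. ∎

**Remark 4.5 (Gaussian priors).** Part (c) covers all Gaussian laws of $F(Y)$ whose covariance has eigenvalues below $\frac12+\sqrt2\approx1.914$, and this bound cannot be raised. The corresponding bound in Hertel et al. (2026, Remark 4.8) is $1/(1+\sqrt5)\approx0.309$.

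The lower bounds in Theorem 4.4 use unbounded observables, which Definition 2.1 permits in the output RKHS. One might hope to avoid them by assuming $\mathbb Ek_{\mathcal Y}(Y,Y)^{q/2}<\infty$, so that all observables lie in $L^q(P_Y)$. This lowers the threshold but does not remove it.

**Proposition 4.6 (Observables with higher moments).** *Let $2\le q<\infty$ and $\lambda>0$, and replace $L^2(\nu)$ by $L^q(P_Y)$ in Definition 2.2. Then $\mathfrak B_\lambda$ has a common kernel if and only if*
$$
\lambda\ge\begin{cases}4/q-1/2,&2\le q\le4,\\ 1/(q-2),&q\ge4.\end{cases}
$$
*If only bounded observables are considered, every $\lambda>0$ suffices.*

**Proof.** See Section A.2. ∎

### 4.3. Koopman Operators of Stochastic Differential Equations (Smoothness of the Coefficients)

Fix $t>0$ and an integer $\ell\ge1$. Let $\mathfrak S_\ell$ be the class of models $(X,Y)=(X_0,X_t)$ with
$$
dX_s=b(X_s)\,ds+\sigma(X_s)\,dW_s\quad\text{in }\mathbb R^d,
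$$
where $b,\sigma\in C_b^\ell$ and $\sigma\sigma^\top$ is uniformly positive definite. The CEO is the Koopman operator $K_t$. The transition density satisfies the classical bound
$$
\eta_t(x,y)\le C_te^{-c_t|x-y|^2}\tag{4.2}
$$
(Friedman, 1964, Chapter 9; see also Hertel et al., 2026, Proposition 4.10).

For the lower bound it suffices to consider Langevin dynamics,
$$
dX_s=-\nabla V(X_s)\,ds+\sqrt2\,dW_s,\qquad V\in C_0^{\ell+1}.
$$
Here $C_0^{\ell+1}$ is the closure of $C_c^\infty(\mathbb R^d)$ in $C_b^{\ell+1}(\mathbb R^d)$. We denote the corresponding Koopman operator by $K_t^V$.

**Theorem 4.7 (Exact smoothness threshold for elliptic diffusions).** *The class $\mathfrak S_\ell$ has a common kernel if and only if $d\le2\ell+3$. More precisely:*

*(a) Every model in $\mathfrak S_\ell$ satisfies $\eta_t\in L^2(\mathbb R^d;H^{\ell+2}(\mathcal X))$. If $d\le2\ell+3$, a Matérn kernel with RKHS $H^{\ell+2}(\mathcal X)$ is therefore a common kernel.*

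*(b) Let $d\ge2\ell+4$, let $(X,k)$ be admissible, and let $g\in L^2(\mathbb R^d)$ be nonzero. Then*
$$
\{V\in C_0^{\ell+1}:\ (K_t^Vg)|_{\mathcal X}\in\mathcal H_k\}
$$
*is meagre.*

**Proof.** See Section A.3. ∎

**Remark 4.8 (Smooth observables do not help).** Part (a) improves Theorem 4.11(A) of Hertel et al. (2026) by two derivatives and rests on classical elliptic regularity. The main assertion is (b), which holds for every nonzero $g\in L^2$, however smooth. For $d\ge2\ell+4$, no choice of an admissible input kernel and a nonzero output RKHS inside $L^2(\mathbb R^d)$ makes the CME well specified throughout $\mathfrak S_\ell$.

## 5. Conclusions

The three verification results of Hertel et al. (2026) leave different amounts of room. In regression, the order $d/2$ of noise smoothness cannot be lowered. For elliptic diffusions with integer smoothness, exactly two derivatives can be saved. In Bayesian inverse problems with Gaussian noise, the exact moment threshold is $3/2$, and it falls further for log-concave or Gaussian $F(Y)$. Beyond these limits the CME representation fails for some model in the class, whichever admissible kernel is used.

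Our results concern exact representability and do not exclude consistent estimation with a misspecified kernel. The sufficiency of (4.1) is proved only for linear signals, and we have not treated degenerate diffusions.

## Appendix A. Proofs and Auxiliary Results

### A.1. Proofs of Section 4.1

**Proof of Theorem 4.1.** Let $K_w$ be the CEO of the model with slope $w$, so that $\eta(x,y)=p(y-w\cdot x)$. For $\chi\in C_c^\infty(\mathbb R^d)$, Plancherel's theorem gives
$$
\widehat{\chi K_wg}(\xi)=\frac1{2\pi}\int_{\mathbb R}\hat g(\omega)\,\overline{\hat p(\omega)}\,\hat\chi(\xi-\omega w)\,d\omega.\tag{A.1}
$$

**Step 1: Necessity.** The map $(w,g)\mapsto K_wg$ is continuous from $\mathbb R^d\times L^2(\mathbb R)$ into $L^2(\mathcal X)$. If a common kernel exists, Baire's theorem allows us to apply Proposition 3.2. We may take $U=B\times G$ with open balls $B$ and $G$, where $0<c_1\le|w|\le c_2$ on $B$.

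Differences of elements of $G$ fill a ball around zero. By linearity, (3.2) therefore holds with $g$ ranging over the unit ball of complex $L^2(\mathbb R)$. By (A.1), for every $\chi\in C_c^\infty(\mathcal X)$,
$$
\sum_{\xi\in\mathbb Z^d}\sup_{w\in B}\int|\hat p(\omega)|^2|\hat\chi(\xi-\omega w)|^2d\omega<\infty.\tag{A.2}
$$

Choose $\chi\ge0$ with integral one, supported in a ball of radius at most $1/c_2$. Then $|\hat\chi(\zeta)|\ge\cos1>1/2$ for $|\zeta|\le c_2$. Let $n_j$ attain the maximum defining $a_j$. For $\xi\in\mathbb Z^d\cap n_jB$ take $w=\xi/n_j$. Since $|\xi-\omega w|\le c_2$ for $\omega\in[n_j,n_j+1]$, this $\xi$ contributes at least $a_j/4$ to (A.2).

For large $j$ there are at least $c2^{jd}$ such $\xi$. They satisfy $c_12^j\le|\xi|\le c_22^{j+1}$, so each $\xi$ occurs for a bounded number of indices $j$. Hence (4.1) holds.

**Step 2: Construction of the kernel.** Assume (4.1) and put
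$$
b_j=2^{-j}+\sum_{i\ge0}2^{-|i-j|}2^{id}a_i,\qquad\Omega(r)=\frac{2^{jd}}{b_j}\quad\text{for }2^j\le1+r<2^{j+1}.
$$
The sequence $(b_j)$ is summable, $b_j\ge2^{jd}a_j$, and $1/2\le b_{j+1}/b_j\le2$. Since $|\hat p|$ is even, it follows that
$$
\int_{\mathbb R^d}\frac{d\xi}{\Omega(|\xi|)}<\infty,\qquad\sup_{n\in\mathbb Z}\ \Omega(|n|)\int_n^{n+1}|\hat p|^2<\infty.\tag{A.3}
$$
Moreover, $\Omega$ is nondecreasing, and $\Omega(r)\le(2M)^{d+1}\Omega(r')$ whenever $M\ge1$ and $1+r\le M(1+r')$.

By (A.3), the space $\mathcal H=\{f\in L^2:\int\Omega(|\xi|)|\hat f(\xi)|^2d\xi<\infty\}$ is the RKHS of a bounded, continuous, translation-invariant kernel. Its restriction to $\mathcal X$ is admissible.

**Step 3: Sufficiency.** Take $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on $\mathcal X$. We show that $\chi K_wg\in\mathcal H$. For $w=0$ this is clear, since $K_0g$ is constant.

Fix $w\ne0$ and write $D_n=1+|\xi-nw|$. Since $1+|\xi|\le C(1+|n|)D_n$ and $\hat\chi$ decays rapidly,
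$$
\Omega(|\xi|)^{1/2}|\hat\chi(\xi-\omega w)|\le C\,\Omega(|n|)^{1/2}D_n^{-d-1}\qquad\text{for }\omega\in[n,n+1].
$$
Split (A.1) into unit intervals and use (A.3) to obtain
$$
\Omega(|\xi|)^{1/2}\big|\widehat{\chi K_wg}(\xi)\big|\le C\sum_{n\in\mathbb Z}\|\hat g\|_{L^2(n,n+1)}D_n^{-d-1}.
$$
As $w\ne0$, the sum $\sum_nD_n^{-d-1}$ is bounded uniformly in $\xi$. By Cauchy–Schwarz, the square of the right side is at most $C\sum_n\|\hat g\|^2_{L^2(n,n+1)}D_n^{-d-1}$. The integral of this over $\xi\in\mathbb R^d$ is at most $C\|g\|^2_{L^2}$. ∎

**Proof of Corollary 4.2.** Part (a) follows from $\sum_j2^{jd}a_j\le C\|p\|^2_{H^{d/2}}$. For Laplace noise, $a_j\asymp2^{-4j}$, which gives (c).

For (b), let $p_0$ be an even Schwartz probability density with $\hat p_0$ supported in $[-1/2,1/2]$. Set
$$
p(y)=p_0(y)\Big(1+\frac13\sum_{j\ge1}2^{-jd/2}\cos(2^jy)\Big).
$$
This is an even, bounded, rapidly decaying probability density. Its Fourier transform consists of $\hat p_0$ and disjoint translates of $\frac162^{-jd/2}\hat p_0$ centred at $\pm2^j$. Hence $p\in H^s$ for all $s<d/2$, whereas $a_j\ge c2^{-jd}$ for $j\ge1$. ∎

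### A.2. Proofs of Section 4.2

Since $\eta$ depends on $y$ only through $z=F(y)$, we write $\eta(x,z)$ and integrate against $\mu$. Let $S$ be the support of $\mu$.

The first lemma shows that derivatives cost only polynomial factors. Related bounds for posterior moments and for the score appear in Guo et al. (2011) and Polyanskiy and Wu (2016).

**Lemma A.1 (Reduction to $\rho$).** *For every $\mu$, all derivatives of $\log\Xi$ grow at most polynomially. For each multi-index $\alpha$ there are $C,N$ such that*
$$
\int|\partial_x^\alpha\eta|\,d\mu\le C(1+|x|)^N,\qquad\int|\partial_x^\alpha\eta|^2d\mu\le C(1+|x|)^N\rho(x).\tag{A.4}
$$
*If the derivatives of $\Psi$ grow at most polynomially and $\rho(x) e^{-\Psi(x)}\le Ce^{-|x|}$, then $\eta\in L^2(P_Y;\mathcal H_{k_\Psi})$.*

**Proof.** Choose $R$ with $\mu(|z|\le R)>0$. Then $\Xi(x)\ge ce^{-R|x|}$. For $|z|\ge4|x|$ this gives $\eta(x,z)\le Ce^{-|z|^2/4+R|z|/4}$. Splitting the integral at $|z|=4|x|$ and using $\int\eta^jd\mu\ge1$, we obtain
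$$
\int(1+|z|)^N\eta^j\,d\mu\le C_N(1+|x|)^N\int\eta^j\,d\mu,\qquad j=1,2.\tag{A.5}
$$

The functions $z^\alpha L(x,z)$ are bounded in $z$, locally uniformly in $x$. Hence $\Xi$ is smooth, and $\partial^\alpha\Xi/\Xi=\int z^\alpha\eta\,d\mu$ grows at most polynomially by (A.5). The derivatives of $\log\Xi$ are polynomials in these ratios.

Next, $\partial_x^\alpha\eta$ equals $\eta$ times a polynomial in $z$ and in derivatives of $\log\Xi$. So (A.5) implies (A.4). By Leibniz's rule and Tonelli's theorem,
$$
\int\|e^{-\Psi/2}\eta(\cdot,z)\|_{H^m}^2\,\mu(dz)\le C\int(1+|x|)^N\rho(x)e^{-\Psi(x)}dx<\infty.
$$
Bochner measurability follows from Pettis' theorem, since the RKHS is separable and point evaluations span a dense subspace of its dual. ∎

**Lemma A.2 (Growth of $\rho$).** *Suppose either that the model is in $\mathfrak B_\lambda$ and $\tau=\tau_*(\lambda)$, or that $\mu$ is log-concave and $\tau=1/3$. Then*
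$$
\frac{\tau|x|^2-\log\rho(x)}{|x|}\longrightarrow\infty\qquad\text{as }|x|\to\infty.\tag{A.6}
$$

**Proof.** For a closed ball $B$ with $\mu(B)>0$, put $h_B(x)=\min_{z\in B}x\cdot z$. Then $\log\Xi\ge h_B-C_B$. We first show that
$$
\log\rho(x)\le\tau|x|^2-c_1h_B(x)-c_2\operatorname{dist}(c_3x,S)^2+C_B,\tag{A.7}
$$
with $c_1,c_2,c_3>0$ independent of $B$.

**Step 1: The case $\lambda\le1/2$.** Since $L=e^{|x|^2/2-|x-z|^2/2}$ and $\rho\le\Xi^{-1}\sup_{z\in S}L$, inequality (A.7) holds with $\tau=1/2$.

**Step 2: The case $\lambda>1/2$.** Let $\beta=(2\lambda-1)/(2\lambda+1)\in(0,1)$ and $M=\int e^{\lambda|z|^2}d\mu$. Factor
$$
L^2=\big(L^{1+\beta}e^{-\beta\lambda|z|^2}\big)\cdot L^{1-\beta}\big(e^{\lambda|z|^2}\big)^\beta.
$$
Because $(1+\beta)/2+\beta\lambda=\lambda$, the logarithm of the first factor is
$$
(1+\beta)x\cdot z-\lambda|z|^2=\tau_*(\lambda)|x|^2-\lambda\Big|z-\frac{2x}{1+2\lambda}\Big|^2.
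$$
By Hölder's inequality, the remaining factors have integral at most $\Xi^{1-\beta}M^\beta$. Therefore
$$
\rho(x)\le M^\beta\,\Xi(x)^{-1-\beta}\exp\Big(\tau_*(\lambda)|x|^2-\lambda\operatorname{dist}\big(\tfrac{2x}{1+2\lambda},S\big)^2\Big),
$$
which gives (A.7).

**Step 3: The log-concave case.** We use the Prékopa–Leindler inequality (Prékopa, 1973), applied on the affine hull of $S$. It states that if nonnegative Borel functions satisfy $h(\frac{z+z'}2)^2\ge f(z)g(z')$ for all $z,z'\in S$, then $(\int h\,d\mu)^2\ge\int f\,d\mu\int g\,d\mu$.

Expanding the squares shows that
$$
\log\frac{L(x,z)^2}{L(x,\frac{z+z'}2)^2}=\frac{|x-z'|^2}3-\frac34\Big|z-\frac{2x+z'}3\Big|^2.
$$
Let $T$ be the supremum of this expression over $z\in S$ and $z'\in B$. Take $f=L(x,\cdot)^2$, $g=\mathbf 1_B$ and $h=e^{T/2}L(x,\cdot)$. The inequality gives $\rho(x)\le e^T/\mu(B)$. Using $|a-b|^2\ge|a|^2/2-|b|^2$, we find
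$$
T\le\tfrac13|x|^2-\tfrac23h_B(x)-\tfrac38\operatorname{dist}(\tfrac23x,S)^2+C_B.
$$
This is again (A.7).

**Step 4: The gain at the endpoint.** Suppose (A.6) fails. Then there are $A>0$ and points $x_n$ with $|x_n|\to\infty$ and $x_n/|x_n|\to\theta$ such that, for every $B$ as above,
$$
c_1h_B(x_n)+c_2\operatorname{dist}(c_3x_n,S)^2\le A|x_n|+C_B.\tag{A.8}
$$
Any one choice of $B$ gives $\operatorname{dist}(c_3x_n,S)=O(|x_n|^{1/2})$. Hence $\sup_{z\in S}\theta\cdot z=\infty$.

Now let $B$ be the unit ball around a point $z\in S$ with $\theta\cdot z>1+A/c_1$. Then $h_B(x_n)/|x_n|\to\theta\cdot z-1>A/c_1$, contradicting (A.8). ∎

We say that a model *attains the exponent* $\tau$ if there are $x_j\to\infty$ such that
$$
\log\rho(x)\ge(\tau-o(1))\,x_j^2\quad\text{as }j\to\infty,\quad\text{uniformly for }x\cdot e_1\in[x_j,x_j+1].\tag{A.9}
$$

**Lemma A.3 (Extremal priors).**

*(i) For each $\lambda\ge0$, some model in $\mathfrak B_\lambda$ attains $\tau_*(\lambda)$.*

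*(ii) Some model that belongs to $\mathfrak B_\lambda^{\rm lc}$ for all $\lambda<1$ attains $1/3$.*

*(iii) Let $\tau_{\rm G}=1/(3+2\sqrt2)$. Every Gaussian $\mu$ satisfies $\log\rho(x)\le\tau_{\rm G}|x|^2+C(1+|x|)$, and $\mu=\mathcal N(0,2^{-1/2}I)$ attains $\tau_{\rm G}$.*

**Proof.** For the examples take $\mathcal Y=\mathbb R^d$ and $F=\mathrm{id}$. In (i) and (ii) the prior is carried by the first coordinate axis. Then $\rho$ depends only on the first coordinate, so we may assume $d=1$. Put $r_0=0$ and $r_j=j!$ for $j\ge1$.

(i) Let $\lambda'=\max(\lambda,1/2)$ and
$$
\mu=\sum_{j\ge0}\pi_j\delta_{r_j},\qquad\pi_j=c\,2^{-j}e^{-\lambda'r_j^2},\qquad x_j=(\lambda'+\tfrac12)r_j,
$$
where $c$ normalizes $\mu$. This model is in $\mathfrak B_\lambda$, and $\pi_iL(x,r_i)=c\,2^{-i}e^{r_i(x-x_i)}$.

Let $x\in[x_j,x_j+1]$. The exponent $r_i(x-x_i)$ is at most $r_{j-1}x=o(r_j^2)$ for $i<j$. It lies in $[0,r_j]$ for $i=j$, and it is nonpositive for $i>j$. Hence $\Xi(x)\le e^{o(r_j^2)}$, and the posterior mass of $r_j$ satisfies $\pi_j\eta(x,r_j)\ge e^{-o(r_j^2)}$.

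Note that $\lambda'r_j^2=\tau_*(\lambda)x_j^2$. For $2\le q<\infty$ with conjugate exponent $q'$, it follows that
$$
\|\eta(x,\cdot)\|_{L^{q'}(\mu)}^2\ge\pi_j^{-2/q}\big(\pi_j\eta(x,r_j)\big)^2\ge\exp\Big(\big(\tfrac2q\tau_*(\lambda)-o(1)\big)x_j^2\Big).\tag{A.10}
$$
The case $q=2$ proves (i).

(ii) Let $\Phi$ be the piecewise linear function on $[0,\infty)$ that interpolates $z^2$ at the points $r_j$. It is convex and increasing, and $\Phi(z)\ge z^2$. The density $ce^{-\Phi}$ on $[0,\infty)$ therefore defines a model in $\mathfrak B^{\rm lc}_\lambda$ for every $\lambda<1$.

Write $r=r_j$ and $x_j=3r/2$, and let $x\in[x_j,x_j+1]$. By convexity, $\Phi(z)\ge(r+r_{j-1})z-rr_{j-1}\ge rz-rr_{j-1}$ for all $z\ge0$. Thus
$$
\Xi(x)\le ce^{rr_{j-1}}\int_{\mathbb R}e^{(x-r)z-z^2/2}dz=e^{r^2/8+o(r^2)}.
$$
On $[r-1,r]$ we have $\Phi\le r^2$ and $L^2\ge e^{2r^2-O(r)}$. Hence $\int L^2d\mu\ge e^{r^2-O(r)}$, and
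$$
\log\rho(x)\ge(\tfrac34-o(1))r^2=(\tfrac13-o(1))x_j^2.
$$

(iii) Let $\mu$ have mean $\bar z$ and covariance eigenvalues $s_i\ge0$. In an eigenbasis, Gaussian integration gives the known formula (cf. Sanz-Alonso and Wang, 2020)
$$
\rho(x)=\prod_{i=1}^d\frac{1+s_i}{\sqrt{1+2s_i}}\exp\Big(\frac{s_i\,(x-\bar z)_i^2}{(1+s_i)(1+2s_i)}\Big).
$$
The function $s/((1+s)(1+2s))$ has maximum $\tau_{\rm G}$, attained at $s=2^{-1/2}$. ∎

**Proof of Theorem 4.3.** Sufficiency follows from Lemmas A.1 and A.2. Conversely, $\eta\in L^2(P_Y;\mathcal H_{k_\tau})$ and the reproducing property give $\rho(x)\le Ce^{\tau|x|^2}$ almost everywhere. The models of Lemma A.3(i) and (ii) then force $\tau\ge\tau_*(\lambda)$ and $\tau\ge1/3$, respectively. ∎

**Proof of Theorem 4.4.** In every model $X$ has a strictly positive Lebesgue density.

**Step 1: Sufficiency.** Theorem 4.3 gives density regularity in (a) and (b), since $\tau_*(3/2)=3/8$ and the classes shrink as $\lambda$ grows. For $\tau<1/2$, integrating out the noise gives
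$$
\mathbb Ee^{\tau|X|^2}=(1-2\tau)^{-d/2}\int\exp\Big(\frac{\tau|z|^2}{1-2\tau}\Big)\mu(dz).\tag{A.11}
$$
The ratio $\tau/(1-2\tau)$ equals $3/2$ at $\tau=3/8$ and $1$ at $\tau=1/3$. Hence the stated kernels are admissible.

In (c), density regularity follows from Lemmas A.1 and A.3(iii). The covariance eigenvalues of $\mu$ are strictly below $1/(2\lambda)$. Those of $X$ are therefore strictly below $1+1/(2\lambda)\le1/(2\tau_{\rm G})$, which gives $\mathbb Ee^{\Psi(X)}<\infty$.

**Step 2: Necessity.** Below each threshold, the class contains a model that attains an exponent
$$
\tau>\frac\lambda{1+2\lambda}.\tag{A.12}
$$
In (a), use Lemma A.3(i), noting that $\tau_*(\lambda)>\lambda/(1+2\lambda)$ exactly when $\lambda<3/2$. In (b), use Lemma A.3(ii). In (c), use Lemma A.3(iii). Its example lies in the class because $\lambda<2^{-1/2}$, and (A.12) with $\tau=\tau_{\rm G}$ is equivalent to $\lambda<1/(1+2\sqrt2)$.

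All three classes also contain $\mu'=\mathcal N(0,sI)$ for every $s<1/(2\lambda)$. Its data are $X'\sim\mathcal N(0,(1+s)I)$. By (A.12) we can choose $s$ with $1/(2(1+s))<\tau$. Integrating over the slabs in (A.9) gives $\mathbb E\rho(X')=\infty$. By Proposition 3.1(a), these two models have no common kernel. ∎

**Proof of Proposition 4.6.** Put $\tau=2\tau_*(\lambda)/q$. The stated condition on $\lambda$ is equivalent to $\tau\le\lambda/(1+2\lambda)$.

If it holds, $k_\tau$ is admissible by (A.11). By Hölder's inequality and (A.4),
$$
|\partial^\alpha Kg(x)|\le\|g\|_{L^q}\|\partial_x^\alpha\eta\|_{L^1}^{1-2/q}\|\partial_x^\alpha\eta\|_{L^2}^{2/q}\le C(1+|x|)^N\rho(x)^{1/q}.
$$
Lemma A.2 then gives $e^{-\tau|x|^2/2}Kg\in H^m$, that is, $Kg\in\mathcal H_{k_\tau}$.

Conversely, the proof of Proposition 3.1(a), with $L^q(P_Y)$ in place of $L^2(\nu)$, gives $\|\eta(x,\cdot)\|_{L^{q'}}^2\le Ck(x,x)$ almost everywhere. If $\tau>\lambda/(1+2\lambda)$, then (A.10) yields $\mathbb Ek(X',X')=\infty$ for a Gaussian model chosen as in Step 2 above.

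For bounded $g$, all derivatives of $Kg$ grow at most polynomially by (A.4). Any $k_\tau$ with $0<\tau\le\lambda/(1+2\lambda)$ then works. ∎

### A.3. Proofs of Section 4.3

The following smoothing estimate is classical. We include the argument because the exact number of derivatives matters here.

**Lemma A.4 (Gain of two derivatives).** *Let $A=\sum a_{ij}\partial_i\partial_j+b\cdot\nabla+c$ have real coefficients in $C_b^\ell(\mathbb R^d)$, $\ell\ge1$, with $a$ symmetric and $a\ge\kappa I$ for some $\kappa>0$. Then, for $t>0$,*
$$
\|e^{tA}g\|_{H^{\ell+2}}+\|Ae^{tA}g\|_{H^{\ell+2}}\le C\|g\|_{L^2},
$$
*where $C$ depends only on $t,d,\ell,\kappa$ and a bound for the $C_b^\ell$ norms of the coefficients.*

**Proof.** Since $a\in C_b^1$, the operator can be written in divergence form with bounded lower-order terms. It therefore generates an analytic semigroup on $L^2$ (Ouhabaz, 2005, Chapters 1 and 4). Its domain is $H^2$, and
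$$
\|u\|_{H^2}\le C(\|Au\|_{L^2}+\|u\|_{L^2})\tag{A.13}
$$
(Evans, 2010, Section 6.3.1, summed over unit cubes). All constants depend only on the stated quantities.

Let $1\le j\le\ell$, $u\in H^{j+1}$ and $Au\in H^j$. For $|\alpha|=j-1$, the commutator $[\partial^\alpha,A]u$ involves at most $j-1$ derivatives of the coefficients and at most $j$ derivatives of $u$. It thus lies in $H^1$, and so does $A\partial^\alpha u$. Applying (A.13) to difference quotients of $\partial^\alpha u$ gives
$$
\|u\|_{H^{j+2}}\le C(\|Au\|_{H^j}+\|u\|_{H^{j+1}}).
$$
By induction, $D(A^{\ell+1})\hookrightarrow H^{\ell+2}$. By analyticity, each $A^ne^{tA}$ is bounded on $L^2$, which completes the proof. ∎

**Proof of Theorem 4.7.** On $L^2(\mathbb R^d)$ we have $K_t=e^{tA}$, where $A$ is the generator of the diffusion. The equivalence in the theorem follows from (a), (b) and Baire's theorem.

**Step 1: Proof of (a).** Let $\zeta(x)=(1+|x|^2)^{-d}$. The operator $A_\zeta=\zeta A\zeta^{-1}$ again satisfies the hypotheses of Lemma A.4, and $\zeta e^{sA}=e^{sA_\zeta}\zeta$. Hence
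$$
\zeta K_t=e^{(t/2)A_\zeta}\,\zeta K_{t/2}.
$$
By (4.2) at time $t/2$, the operator $\zeta K_{t/2}$ is Hilbert–Schmidt on $L^2$. Lemma A.4 now gives $\zeta K_t\in\mathsf{HS}(L^2,H^{\ell+2}(\mathbb R^d))$, and so $K_t\in\mathsf{HS}(L^2,H^{\ell+2}(\mathcal X))$.

For an orthonormal basis $(g_n)$ of $L^2$, the series $\sum_ng_n(y)K_tg_n$ converges in $L^2(\mathbb R^d;H^{\ell+2}(\mathcal X))$. Its sum is an integral kernel of $K_t$ and thus equals $\eta_t$ almost everywhere. If $d\le2\ell+3$, then $\ell+2>d/2$, so $H^{\ell+2}(\mathcal X)$ is the RKHS of a Matérn kernel, up to equivalence of norms. This kernel is bounded and continuous, hence admissible.

**Step 2: Dependence on the potential.** For (b), write $A_V=\Delta-\nabla V\cdot\nabla$ and $u_V=e^{tA_V}g$. Iterating Duhamel's formula gives $u_V=\sum_nT_n(t)g$, where
$$
T_0(s)=e^{s\Delta},\qquad T_{n+1}(s)=-\int_0^se^{(s-r)\Delta}\,\nabla V\cdot\nabla T_n(r)\,dr.
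$$
Since $\|e^{s\Delta}\|_{L^2\to H^1}\le Cs^{-1/2}$ for $s\le t$, the $n$-th term is the diagonal of an $n$-linear expression in $\nabla V\in L^\infty$ with
$$
\|T_n(t)\|_{L^2\to H^1}\le\frac{C_t^{n+1}\|\nabla V\|_\infty^n}{\Gamma((n+1)/2)}.
$$
Consequently, $V\mapsto u_V$ is continuous from $C_b^1$ into $H^1$. For each $V$, the map $s\mapsto u_{sV}\in H^1$ is real analytic on $\mathbb R$.

**Step 3: Choice of a base potential.** The function $e^{t\Delta}g$ is real analytic, nonzero and square-integrable. It is therefore not constant on any ball. Hence there is a real $\chi\in C_c^\infty(\mathcal X)$ such that
$$
v(V):=\int\chi^2\,\nabla u_V\,dx
$$
is nonzero at $V=0$.

Suppose the set in (b) is not meagre. Let $U\subseteq C_0^{\ell+1}$ be the open set given by Proposition 3.2, and pick $V_1\in U\cap C_c^\infty$. The analytic function $s\mapsto v(sV_1)$ does not vanish identically. For a suitable $s$ near one, $V_0=sV_1$ therefore lies in $U\cap C_c^\infty$ and satisfies $v:=v(V_0)\ne0$.

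**Step 4: One potential for each frequency.** For $\xi\in\mathbb Z^d\setminus\{0\}$ put
$$
V_\xi=V_0+\delta|\xi|^{-\ell-1}\chi(x)\sin(\xi\cdot x),\qquad u_\xi=u_{V_\xi}.
$$
The perturbation has $C_b^{\ell+1}$ norm at most $C\delta$. For a fixed small $\delta>0$, all $V_\xi$ thus lie in $U$. Since $\ell\ge1$, we also have $V_\xi\to V_0$ in $C_b^1$ as $|\xi|\to\infty$. By Step 2, $u_\xi\to u_{V_0}$ in $H^1$.

By the definition of $A_{V_\xi}$,
$$
\Delta u_\xi=\nabla(V_\xi-V_0)\cdot\nabla u_\xi+R_\xi,\qquad R_\xi=A_{V_\xi}u_\xi+\nabla V_0\cdot\nabla u_\xi.\tag{A.14}
$$
By Lemma A.4 and the smoothness of $V_0$, the remainders $R_\xi$ are bounded in $H^{\ell+1}$, uniformly in $\xi$.

Test (A.14) against $\psi_\xi=\chi\cos(\xi\cdot x)$. Integrating by parts $\ell+1$ times shows that $\int R_\xi\psi_\xi=O(|\xi|^{-\ell-1})$. The part of $\nabla(V_\xi-V_0)$ that contains $\nabla\chi$ contributes the same order. Therefore
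$$
\begin{aligned}
J_\xi:=\int u_\xi\,\Delta\psi_\xi\,dx
&=\delta|\xi|^{-\ell}\,\frac{\xi}{|\xi|}\cdot\int\chi^2\cos^2(\xi\cdot x)\,\nabla u_\xi\,dx+O(|\xi|^{-\ell-1})\\
&=\delta|\xi|^{-\ell}\Big(\frac{\xi\cdot v}{2|\xi|}+o(1)\Big).
\end{aligned}\tag{A.15}
$$
The last step uses $u_\xi\to u_{V_0}$ in $H^1$ and the Riemann–Lebesgue lemma.

**Step 5: The contradiction.** We have
$$
\Delta\psi_\xi=(\Delta\chi-|\xi|^2\chi)\cos(\xi\cdot x)-2\,\xi\cdot\nabla\chi\,\sin(\xi\cdot x).
$$
Applying (3.2) to the functions $\chi,\partial_1\chi,\dots,\partial_d\chi,\Delta\chi$ therefore gives $\sum_{\xi\ne0}|\xi|^{-4}J_\xi^2<\infty$.

On the other hand, (A.15) shows that $|\xi|^{-4}J_\xi^2\ge c|\xi|^{-2\ell-4}$ for all large lattice points in the cone $\xi\cdot v\ge|\xi||v|/2$. The sum over this cone diverges when $d\ge2\ell+4$. This contradiction proves (b). ∎
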